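# Minimax Bandit Learning in Stackelberg Games with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a leader who repeatedly observes a context, commits to a mixed strategy over $A_l$ actions, and sees the best response of a follower drawn from an unknown distribution over $K$ types. Balcan et al. (2025) obtain regret $O(K\sqrt T\log T)$ for adversarial contexts. We determine the minimax regret at every horizon, up to factors that are polylogarithmic in the size of the game and independent of $T$. With $L=\min\{K,A_l\}$, it is $\min\{T,\sqrt{KLT}\}$ when the contexts are fixed in advance, and
$$\min\{T,\ (KL)^{1/4}T^{3/4},\ K^{3/4}L^{1/4}\sqrt T\}$$
when they are chosen adaptively. The adaptive lower bound requires at least $\log_2K$ leader actions or at least $K$ follower actions. In particular, regret $O(K\sqrt{T\log K})$ is always attainable, whereas general linear contextual bandits must pay a factor $\sqrt{\log T}$. We also show that an unknown linear leader utility costs only an additive term independent of $T$.

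## 1 Introduction

An inspector who announces a randomized audit schedule is the leader of a Stackelberg game, and the firms that react to it are the followers. The inspector sees what a firm does but not its objectives. The payoffs of both sides also depend on observable circumstances, or *side information*, such as prices and demand. These circumstances may themselves react to earlier audits.

Harris et al. (2024) introduced online learning in such games. Balcan et al. (2025) reduced the bandit version to linear contextual bandits in dimension $K$. Their main result (their Theorem 3.1) is an $O(K\sqrt T\log T)$ regret bound for adversarial contexts and stochastic follower types. Other linear bandit algorithms can be substituted into their reduction. This does not reveal the optimal rate, because a Stackelberg game has more structure and richer feedback than a linear bandit.

**Our contributions.** We improve this theorem and prove lower bounds that match up to logarithmic factors. Let $A_f$ be the number of follower actions, and set
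$$L=\min\{K,A_l\},\qquad H=\min\{K,A_l\log(KA_f)\}.$$
Then $L\le H\le L\log(KA_f)$. All entries of the following table are capped at $T$.

| Contexts | Best linear bandit guarantee | Our upper bound | Our lower bound |
|---|---|---|---|
| Adaptive, $T\le K^2$ | $K^{3/4}H^{1/4}\sqrt T\log T$ | $(KH\log K)^{1/4}T^{3/4}$ | $(KL)^{1/4}T^{3/4}$ |
| Adaptive, $T\ge K^2$ | $K^{3/4}H^{1/4}\sqrt T\log T$, or $K\sqrt{T\log T}$ | $K^{3/4}H^{1/4}\sqrt{T\log K}$ | $K^{3/4}L^{1/4}\sqrt T$ |
| Oblivious | $\sqrt{KHT\log T}$ | $\sqrt{KHT\log K}$ | $\sqrt{KLT}$ |

The second column translates the bounds of Jin (2026), Zhang (2022) and Li et al. (2019), ignoring iterated logarithms and differences of normalization. The adaptive lower bounds omit powers of $\log K$ and assume $A_l\ge\log_2K$ or $A_f\ge K$.

There are three gains over the second column.

1. For adaptive contexts, the improvement is polynomial when $KH\ll T\ll K^2$. For example, if $T=K^{3/2}$ and $H$ is polylogarithmic, the earlier bounds are trivial and ours is $\tilde O(T^{11/12})$.
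2. The dependence on long horizons is exactly $\sqrt T$. No general linear bandit guarantee gives this, since Li et al. (2019) show that $\sqrt{\log T}$ is necessary there.
3. The polynomial dependence on $K$, $A_l$ and $T$ is shown to be optimal, even with two follower actions when $A_l\ge\log_2K$.

The closest work technically is that of Jin (2026), who finds the minimax rate, up to logarithms, of $d$-dimensional linear bandits with adaptive action sets when $T\ge d^2$. We use two of his ideas: aggregating optimistic experts that "repair" a regression estimate, and hiding a good action in the posterior error of a Gaussian prior. Our upper bound adds repairs in the geometry of the simplex, and a localization scheme that removes every factor of $\log T$. Our lower bound must realize the hard action sets through best responses, control every mixed strategy of the leader, and cover short horizons.

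### 1.1 Related work

**Learning in Stackelberg games.** The model with finitely many follower types is due to Balcan et al. (2015). Bernasconi et al. (2023) reduce it to linear bandits. For one follower and no contexts, Personnat et al. (2025) prove an $\Omega(\sqrt{LT})$ lower bound and leave a gap under action feedback. Theorems 3.5 and 4.1 close this single-follower gap up to logarithmic factors. Balcan et al. (2025) also treat stochastic contexts with adversarial followers, where the algorithms of Liu et al. (2023) and van Erven et al. (2025) apply. We give no new upper bound for that setting.

**Contextual bandits.** Our oblivious algorithm uses the levels of Auer (2002) and Chu et al. (2011), with level-dependent confidence as in Li et al. (2019). Our adaptive algorithm combines EXP4 (Auer et al., 2002) with linear reward estimates and design-based exploration (Bubeck et al., 2012).

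**Other tools.** Experts indexed by their corrections go back to Ben-David et al. (2009). The multiplicative correction that we use appears in Hardt and Rothblum (2010). Woodruff and Yasuda (2022) use integrality to bound sums of online leverage scores, and Lemma 3.3(a) is a weighted bound of that kind.

## 2 Preliminaries

Throughout, $K,A_l,A_f\ge2$, logarithms are natural, and asymptotic notation hides only absolute constants. The simplex in $\mathbb R^K$ is $\Delta_K$.

In round $t\in[T]$ the leader observes a context $z_t$ and commits to $x_t\in\Delta(\mathcal A_l)$. A type $f_t\in[K]$ is drawn from an unknown $p\in\Delta_K$, independently of everything earlier. The follower plays $a_{f,t}=b_{f_t}(z_t,x_t)$, where $b_k(z,x)$ maximizes $u_k(z,x,\cdot)$. The leader draws $a_{l,t}\sim x_t$, observes $a_{f,t}$, and receives $u(z_t,a_{l,t},a_{f,t})$. The type is not revealed.

The utilities $u,u_1,\dots,u_K$ are known, take values in $[-1,1]$, and are extended linearly to mixed strategies. Ties are broken by a known order on the follower's actions, which may depend on the type and the context. Under an arbitrary known tie-breaking rule, our upper bounds hold with $H=K$. Write
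$$\mathbf u(z,x)=\big(u(z,x,b_k(z,x))\big)_{k\in[K]},\qquad r_t(x)=\langle\mathbf u(z_t,x),p\rangle .$$

**Definition 2.1 (Regret).** $R(T)=\sum_{t=1}^T\big(\sup_xr_t(x)-r_t(x_t)\big)$.

The benchmark knows $p$ but not the realized types. This is the quantity whose expectation is bounded in the proof of Theorem 3.1 of Balcan et al. (2025).

**Definition 2.2 (Adversaries).** Contexts are *oblivious* if they are fixed before play. They are *adaptive* if $z_t$ is a randomized function of $p$ and of the contexts, strategies and actions of earlier rounds.

We fix a finite set $\mathcal E_t$ of strategies, depending only on $z_t$, that contains a $1/T$-optimal strategy for every distribution over types. The approximate extreme points of Harris et al. (2024) form such a set. So do representatives of a finite $1/T$-net of the utility vectors in the maximum norm.

## 3 A reduction to sign vectors

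Balcan et al. (2025) regress on the real vectors $\mathbf u(z_t,x_t)$. The follower's action lets us regress on integer vectors instead.

**Definition 3.1 (Sign vectors).** For $\tau\in[-1,1]$, let $\mathbf s(z,x,\tau)\in\{\pm1\}^K$ have $k$-th entry $+1$ exactly when $\mathbf u(z,x)[k]\ge\tau$. These are the *sign vectors of $x$*. Let $\mathcal S_t$ consist of the sign vectors of all $x\in\mathcal E_t$ at context $z_t$, together with their negatives.

For uniform $\tau$ we have $\mathbb E_\tau\,\mathbf s(z,x,\tau)=\mathbf u(z,x)$. After committing to $x_t$, the leader learns $\mathbf s(z_t,x_t,\tau)[f_t]$ by comparing $u(z_t,x_t,a_{f,t})$ with $\tau$.

**Lemma 3.2.** $\log|\mathcal S_t|\le4H$.

For positive semidefinite $V$, define the *width* $w_V(s)=(s^\top V^+s)^{1/2}$ if $s$ is in the range of $V$, and $w_V(s)=\infty$ otherwise. If $V=\sum_i\omega_is_is_i^\top$ with $\omega_i>0$, then
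$$w_V(s)^2=\min\Big\{\sum_ic_i^2/\omega_i:\ \sum_ic_is_i=s\Big\}.\tag{1}$$
Let $D$ be the largest integer with $(D-K)\log2\le K\log(1+D)$. Then $K\le D=O(K\log K)$.

**Lemma 3.3.** Let $s_1,\dots,s_m\in\{\pm1\}^K$ have weights $\omega_i>0$. Put $V_i=\sum_{j<i}\omega_js_js_j^\top$ and $w_i=w_{V_i}(s_i)$.

(a) If $\omega_i=\lambda$ whenever $w_i=\infty$, then
$$\sum_{i:\,w_i<\infty}\log(1+\omega_iw_i^2)\le K\log\Big(1+\sum_i\omega_i/\lambda\Big).$$

(b) If all weights equal $1$, then for each integer $n\ge1$, at most $nD$ indices have $w_i^2>1/n$.

The usual count for real vectors has an extra factor that grows like $\log n$. Its absence in (b) is what allows an exact $\sqrt T$ rate. All proofs for this section are in Appendix A.

### 3.1 Adaptive contexts

Algorithm 1 aggregates experts that forecast $\langle s,p\rangle$ for $s\in\mathcal S_t$. All experts follow one *forecasting rule*. They differ only in the *repairs* they make at random checkpoints.

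Let $N=\lfloor e^{4H}\rfloor$. An expert is a sequence $\sigma\in\{0,\dots,N\}^T$, with initial weight
$$\pi(\sigma)\propto\prod_{i:\,\sigma_i\ne0}\frac1{Ni^2}.$$
Abbreviate $\mathbf u_t(x)=\mathbf u(z_t,x)$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\nu_t$ on $\mathcal E_t$ such that every $\mathbf u_t(x)$, $x\in\mathcal E_t$, has squared width at most $K$ with respect to $\mathbb E_{\nu_t}[\mathbf u_t\mathbf u_t^\top]$.

> **Algorithm 1: Repairs at random checkpoints**
>
> **Input:** a forecasting rule, a probability $\rho$, and a budget $\Gamma$.
>
> Set $\eta=\min\{\sqrt{\Gamma/(KT)},1/(4K)\}$ and $\gamma=2\eta K$. In round $t$:
>
> 1. Observe $z_t$. The rule supplies common radii $c_t:\mathcal S_t\to[0,2]$ and each expert's forecasts $m_t^\sigma:\mathcal S_t\to[-1,1]$. Set $B_t(x)=2\,\mathbb E_\tau\, c_t(\mathbf s(z_t,x,\tau))$.
> 2. Expert $\sigma$ recommends a maximizer $x_t^\sigma\in\mathcal E_t$ of $\mathbb E_\tau(m_t^\sigma+c_t)(\mathbf s(z_t,x,\tau))$. Let $q_t$ be the distribution of recommendations under the current weights.
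> 3. With probability $\rho$, declare a checkpoint. At the $i$-th checkpoint, each expert with $1\le\sigma_i\le|\mathcal S_t|$ is repaired along the $\sigma_i$-th vector of $\mathcal S_t$.
> 4. Commit to $x_t\sim\tilde q_t=(1-\gamma)q_t+\gamma\nu_t$. Draw $\tau_t$ uniformly, set $s_t=\mathbf s(z_t,x_t,\tau_t)$, and observe $y_t=s_t[f_t]$.
> 5. With $\Sigma_t=\mathbb E_{\tilde q_t}[\mathbf u_t\mathbf u_t^\top]$, set $\hat g_t(x)=\mathbf u_t(x)^\top\Sigma_t^+\mathbf u_t(x_t)\,y_t+B_t(x)$. Multiply the weight of $\sigma$ by $\exp(\eta\hat g_t(x_t^\sigma))$, and pass $(s_t,y_t)$ to the rule.

For $T\le K^2\log K$, each expert keeps a distribution over types and changes it only through multiplicative repairs. Relative entropy then bounds the number of repairs that are needed.

For larger $T$, the experts use least squares. A direct analysis would pay $\log T$ both for the early, inaccurate phase of the regression and for naming the times of the repairs. We hand the early phase to a separate coarse estimator. The remaining errors are so small that $\mathrm{poly}(K)$ checkpoints suffice. Appendix A specifies both rules.

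**Theorem 3.4.** For adaptive contexts, Algorithm 1 with these rules satisfies
$$\mathbb E[R(T)]=O\Big(\min\Big\{(KH\log K)^{1/4}T^{3/4},\ K^{3/4}H^{1/4}\sqrt{T\log K}\Big\}\Big).$$
In particular, $\mathbb E[R(T)]=O(K\sqrt{T\log K})$.

### 3.2 Oblivious contexts

When the contexts are fixed in advance, elimination gives a better rate. Let $\Lambda$ be the least positive integer with $2^{-\Lambda}\le\sqrt{KH\log K/T}$. Set $\epsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil4^\ell(8H+4(\Lambda-\ell))\rceil$. Each level $\ell$ stores its own pairs $(s,y)$, from which it computes $V_\ell=\sum ss^\top$ and $\hat p_\ell=V_\ell^+\sum ys$.

> **Algorithm 2: Elimination with sign vectors**
>
> In round $t$, set $X_1=\mathcal E_t$. For $\ell=1,\dots,\Lambda$:
>
> 1. If some $x\in X_\ell$ has a sign vector $s$ with $w_{V_\ell}(s)^2>1/n_\ell$, take the first such pair. Commit to $x$, store $(s,s[f_t])$ at level $\ell$, and end the round.
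> 2. Otherwise let $X_{\ell+1}$ contain those $x\in X_\ell$ for which $\langle\mathbf u_t(x),\hat p_\ell\rangle$ is within $2\epsilon_\ell$ of its maximum over $X_\ell$.
>
> If the round passes every level, commit to the first strategy of $X_{\Lambda+1}$.

**Theorem 3.5.** For oblivious contexts, Algorithm 2 satisfies $\mathbb E[R(T)]=O(\sqrt{KHT\log K})$.

### 3.3 Extension to unknown utilities

Suppose that $z_t\in\mathbb R^d$ and $u(z,a_l,a_f)=\langle z,U(a_l,a_f)\rangle$ for an unknown $U$. In this setting Balcan et al. (2025) obtain regret $O(dKA_lA_f\sqrt T\log T)$. As in their model, the leader observes the realized utility without noise.

**Corollary 3.6.** For an unknown linear utility and adaptive contexts, the bound of Theorem 3.4 can be attained with an additional term $2dA_lA_f$.

## 4 Lower bounds

We now show that these rates are optimal up to logarithmic factors in the size of the game. The proofs are in Appendix B.

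### 4.1 Oblivious contexts

**Theorem 4.1.** Let $K\ge6$ and $T\ge1$. For all $A_l,A_f\ge2$ there is a game with a single context in which every algorithm has, for some $p$,
$$\mathbb E[R(T)]=\Omega\big(\min\{T,\sqrt{KLT}\}\big).$$

When $A_l\ge K$ and $T\ge K^2$, the bound $O(K\sqrt{T\log K})$ is therefore within a factor $O(\sqrt{\log K})$ of optimal against either adversary.

### 4.2 Adaptive contexts

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $K\ge6$ and $T\ge1$, and suppose that $A_l\ge\log_2K$ or $A_f\ge K$. There is a game in which every algorithm has, for some $p$ and some adaptive adversary,
$$\mathbb E[R(T)]\ge\frac c{(\log K)^C}\min\big\{T,\ (KL)^{1/4}T^{3/4},\ K^{3/4}L^{1/4}\sqrt T\big\}.$$

A follower with two actions computes a threshold function of the leader's strategy. A parity of $r$ bits is a signed sum of about $r$ thresholds, so $r$ leader actions can select any row of a Hadamard matrix of order $2^r$. The context multiplies this row entrywise by a random vector. The adversary correlates that vector with the leader's estimation error, so that one hidden row is better than the others.

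## 5 Conclusion

The follower's action turns this problem into regression on sign vectors with a parameter in the simplex. The first fact removes the factors of $\log T$, and the second produces a $T^{3/4}$ regime at short horizons.

Several questions remain. Our adaptive lower bound does not cover games with both $A_l<\log_2K$ and $A_f<K$, and we have not optimized its powers of $\log K$. Algorithm 2 runs in time polynomial in $|\mathcal E_t|$, $T$ and the size of the game, but Algorithm 1 maintains exponentially many experts. Theorem 3.4 is therefore a statistical guarantee only.

## A Appendix for Section 3: A reduction to sign vectors

We use the standard bound that $m$ linear forms on $\mathbb R^k$ realize at most
$$\sum_{i\le k}2^i\binom mi\le(2m+1)^k\tag{2}$$
sign patterns in $\{-,0,+\}^m$.

**Proof of Lemma 3.2.** The vector $\mathbf s(z,x,\tau)$ is determined by the signs of $u_k(z,x,a)-u_k(z,x,a')$ and $u(z,x,a)-\tau$. These are at most $KA_f^2$ linear forms in $(x,\tau)$. Hence
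$$|\mathcal S_t|\le2(2KA_f^2+1)^{A_l+1}\le(KA_f)^{4A_l}.$$
Also $|\mathcal S_t|\le2^K$. ∎

**Proof of Lemma 3.3.** (a) The vectors with $w_i=\infty$ are linearly independent. Complete them to a basis with standard unit vectors, and let $P$ have this basis as its columns. Since $P$ is an invertible integer matrix, $|\det P|\ge1$. Define
$$G_i=\lambda PP^\top+\sum_{j<i:\,w_j<\infty}\omega_js_js_j^\top .$$
This is $V_i$ plus terms from basis vectors that are independent modulo the range of $V_i$. By (1), $w_{G_i}(s_i)=w_i$ whenever $w_i<\infty$. The sum in (a) therefore equals $\log(\det G_{m+1}/\det G_1)$. Now use $\det G_1\ge\lambda^K$ and
$$\det G_{m+1}\le(\operatorname{tr}G_{m+1}/K)^K\le\Big(\lambda+\sum_i\omega_i\Big)^K.$$

(b) First let $n=1$. Keep only the $m'$ terms with $w_i>1$. Deleting terms can only increase widths, and at most $K$ widths are infinite. Part (a) gives $(m'-K)\log2\le K\log(1+m')$, so $m'\le D$.

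For general $n$, sort the vectors into *bins* $1,2,\dots$. A bin *covers* $s$ if $s$ has width at most $1$ with respect to the bin's current vectors. Place each arriving vector in the first bin that does not cover it. By the case $n=1$, a bin never holds more than $D$ vectors. A vector that passes the first $n$ bins has squared width at most $1/n$, by averaging its $n$ representations in (1). ∎

### A.1 The guarantee of Algorithm 1

**Lemma A.1.** Let $\sigma^*$ be a random expert whose $i$-th entry is determined by $p$ and the history at the $i$-th checkpoint, and is zero if that checkpoint never occurs. Let $J$ count its nonzero entries, and put
$$\Delta_t=\max_{s\in\mathcal S_t}\big(|m_t^{\sigma^*}(s)-\langle s,p\rangle|-c_t(s)\big)_+ .$$
If $\Gamma\ge4+4(H+\log(1+\rho T))\,\mathbb EJ$, then
$$\mathbb E[R(T)]\le1+33\sqrt{KT\Gamma}+2\,\mathbb E\sum_tc_t(s_t)+2\,\mathbb E\sum_t\Delta_t .$$

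*Proof.* We may assume $\eta=\sqrt{\Gamma/(KT)}$. Otherwise $\sqrt{KT\Gamma}\ge T/4$ and the claim is trivial.

Let $Q$ be the number of checkpoints and $Q_0=(1+\rho T)^2\ge\mathbb EQ^2$. The normalizer of $\pi$ is $\prod_i(1+i^{-2})\le e^2$. Using $J\le Q$, and $\log i\le\log Q_0+Q/Q_0$ for $i\le Q$, we get
$$\mathbb E\log\frac1{\pi(\sigma^*)}\le2+(4H+2\log Q_0)\,\mathbb EJ+\frac{2\,\mathbb EQ^2}{Q_0}\le\Gamma .$$

Let $g_t=r_t+B_t\in[-1,5]$. Conditionally on everything before $x_t$ is drawn, $\hat g_t$ is unbiased for $g_t$. The choice of $\nu_t$ gives $|\hat g_t|\le K/\gamma+4\le1/\eta$. Since $q_t\le2\tilde q_t$, the conditional expectation of $\langle q_t,\hat g_t^2\rangle$ is at most
$$2\sum_xq_t(x)\,\mathbf u_t(x)^\top\Sigma_t^+\mathbf u_t(x)+32\le4K+32\le20K.$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives, on every sample path and for every expert,
$$\sum_t\big(\hat g_t(x_t^\sigma)-\langle q_t,\hat g_t\rangle\big)\le\frac1\eta\log\frac1{\pi(\sigma)}+\eta\sum_t\langle q_t,\hat g_t^2\rangle .$$
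Apply this to $\sigma^*$. Its recommendation in round $t$ is determined before $x_t$ is drawn, so unbiasedness applies to it. Replacing $q_t$ by $\tilde q_t$ costs at most $6\gamma$ per round. Thus
$$\mathbb E\sum_t\big(g_t(x_t^{\sigma^*})-g_t(x_t)\big)\le\Gamma/\eta+32\eta KT=33\sqrt{KT\Gamma}.$$
By the definitions of $\Delta_t$ and $x_t^{\sigma^*}$, every $x\in\mathcal E_t$ satisfies
$$r_t(x)\le\mathbb E_\tau(m_t^{\sigma^*}+c_t)(\mathbf s(z_t,x_t^{\sigma^*},\tau))+\Delta_t\le g_t(x_t^{\sigma^*})+2\Delta_t .$$
Finally, $\mathbb EB_t(x_t)=2\,\mathbb Ec_t(s_t)$, and restricting to $\mathcal E_t$ costs at most $1$ in total. ∎

### A.2 Proof of Theorem 3.4 for $T\le K^2\log K$

In this range the first term of the minimum is the smaller. Set $\epsilon=(KH\log K/T)^{1/4}$. We must prove regret $O(\epsilon T)$, so we may assume $\epsilon\le1$.

**The rule.** Take $\rho=1$ and $c_t\equiv\epsilon$. Each expert holds $\theta\in\Delta_K$, initially uniform, and forecasts $\langle s,\theta\rangle$. A repair along $s$ multiplies $\theta[k]$ by $e^{\epsilon s[k]}$ and renormalizes.

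**The analysis.** Let $\theta$ be the state of $\sigma^*$, and let $v_t=\max_{s\in\mathcal S_t}\langle s,p-\theta\rangle$. This expert repairs along a maximizer whenever $v_t>\epsilon$. By Hoeffding's lemma, the repair reduces $\mathrm{KL}(p\|\theta)$ by
$$\epsilon\langle s,p\rangle-\log\sum_k\theta[k]e^{\epsilon s[k]}\ge\epsilon v_t-\epsilon^2/2\ge\epsilon v_t/2 .$$
The initial divergence is at most $\log K$. Since $\mathcal S_t=-\mathcal S_t$, we have $\Delta_t=(v_t-\epsilon)_+$. Hence
$$J\le\frac{2\log K}{\epsilon^2},\qquad\sum_t\Delta_t\le\frac{2\log K}\epsilon\le2\epsilon T .$$
Since $\log(1+T)=O(\log K)=O(H)$, Lemma A.1 applies with $\Gamma=O(H\log K/\epsilon^2)$. It gives regret $O(\sqrt{KTH\log K}/\epsilon+\epsilon T)=O(\epsilon T)$. ∎

### A.3 A coarse estimator

Sort $s_1,s_2,\dots$ into bins as in the proof of Lemma 3.3. Let $n_t(s)\ge1$ be the first bin that does not cover $s$ at the start of round $t$.

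Let $\mathcal G$ be the family of sets $\{s\in\{\pm1\}^K:\langle s,v\rangle\ge a\}$, over all $v$ and $a$. By (2), $|\mathcal G|\le(2^{K+1}+1)^{K+1}\le e^{2K^2}$. Let $N_t(G)$ count the rounds $i<t$ with $s_i\in G$. With $\varphi(n)=4KT^{1/4}n^{-3/4}$, define
$$\xi_t(q)=\max_{G\in\mathcal G:\,N_t(G)\ge1}\Bigg(\bigg|\frac1{N_t(G)}\sum_{i<t:\,s_i\in G}(y_i-\langle s_i,q\rangle)\bigg|-\varphi(N_t(G))\Bigg)_+ ,$$
where an empty maximum is zero. Let $\hat p_t$ minimize $\xi_t$ over $\Delta_K$, and let $\xi=\max_t\xi_t(p)$.

**Lemma A.2.** We have $\mathbb E\xi^2\le1/T$. Moreover, for all $t$ and all $s\in\{\pm1\}^K$,
$$|\langle s,\hat p_t-p\rangle|\le6\sqrt D\,\varphi(n_t(s))+2\sqrt D\,\xi .$$

*Proof.* Fix $G$. Let $M_n$ be the sum of the first $n$ noise terms $y_i-\langle s_i,p\rangle$ with $s_i\in G$, padded with zeros if there are fewer than $n$. This is a martingale whose increments lie in conditional ranges of length $2$.

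Let $m\le T$ be a power of two and let $v\ge0$. Since $n\varphi(n)$ is increasing, the maximal Azuma–Hoeffding inequality gives
$$\Pr\big(\exists n\in[m,2m):|M_n|>n\varphi(n)+nv\big)\le2\exp\big(-4K^2\sqrt{T/m}-mv^2/4\big).$$
Take a union bound over $G$ and $m$, and integrate against $2v\,dv$. Since $K\ge2$,
$$\mathbb E\xi^2\le\sum_m\frac8me^{-8\sqrt{T/m}}\le\frac8T\sum_{i\ge0}2^ie^{-8\cdot2^{i/2}}\le\frac1T .$$

For the second claim, put $n=n_t(s)$, $e=\hat p_t-p$ and $a=|\langle s,e\rangle|/\sqrt D$. The claim is trivial if $n=1$ or $a=0$. Otherwise each of the first $n-1$ bins covers $s$ and has at most $D$ members. By (1) and Cauchy–Schwarz, each of these bins contains some $s_i$ with $|\langle s_i,e\rangle|\ge a$.

One of the two sets $\{s':\pm\langle s',e\rangle\ge a\}$ therefore contains at least $(n-1)/2\ge n/4$ past samples. On this set, the average residuals of $p$ and $\hat p_t$ differ by at least $a$. Both are at most $\varphi(n/4)+\xi$ in absolute value, because $\xi_t(\hat p_t)\le\xi_t(p)\le\xi$. Thus $a\le2\varphi(n/4)+2\xi\le6\varphi(n)+2\xi$. ∎

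### A.4 Proof of Theorem 3.4 for $T>K^2\log K$

**The rule.** Set
$$\beta=(KH)^{1/4},\qquad n_0=T/D^{10},\qquad\lambda=\max\{1,T/D^{18}\},\qquad\rho=1/\lambda .$$
Call $s$ *mature* in round $t$ if $n_t(s)>n_0$. The experts share a matrix $V$, and each holds its own $\theta\in\mathbb R^K$. All of these start at zero. To *feed* $(s,y)$ with weight $\omega$ means to perform, in this order,
$$V\leftarrow V+\omega ss^\top,\qquad\theta\leftarrow\theta+\omega(y-\langle s,\theta\rangle)V^+s\quad\text{for every expert.}$$
In round $t$ the rule acts as follows.

1. While some mature $s\in\mathcal S_t$ has $w_V(s)^2>1/\lambda$, feed $(s,\langle s,\hat p_t\rangle)$ with weight $\lambda$. We call these feeds *synthetic*.
2. For mature $s$, forecast $\langle s,\theta\rangle$ clipped to $[-1,1]$, with radius $\min\{2,\beta w_V(s)\}$.
3. For other $s$, forecast $\langle s,\hat p_t\rangle$, with radius $\min\{2,6\sqrt D\varphi(n_t(s))\}$.
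4. A repair along a mature $s$ adds $\beta V^+s/w_V(s)$ to $\theta$. Other repairs do nothing.
5. At the end of the round, if $s_t$ is mature, feed $(s_t,y_t)$ with weight $1$. We call these feeds *real*.

**Step 1: the radii.** Delete the real feeds and divide the remaining weights by $\lambda$. Lemma 3.3(b) with $n=1$ then shows that there are at most $D$ synthetic feeds in total.

Every real feed has squared width at most $1/\lambda\le1$, so every feed of infinite width has weight $\lambda$. Since $y\le2\log(1+y)$ on $[0,1]$, Lemma 3.3(a) gives
$$\sum_{\text{real feeds}}w_V(s_t)^2\le2K\log(1+D+T/\lambda)=O(K\log K).\tag{3}$$
By Cauchy–Schwarz, the rounds with mature $s_t$ contribute $O(\beta\sqrt{KT\log K})$ to $\sum_tc_t(s_t)$. Each bin receives at most $D$ vectors, so the other rounds contribute at most
$$6D^{3/2}\sum_{n\le n_0}\varphi(n)\le96KD^{3/2}(Tn_0)^{1/4}\le96\sqrt T .$$

**Step 2: the potential.** Let $\theta$ be the state of $\sigma^*$. After the synthetic feeds of round $t$, let $v_t$ be the maximum of $\langle s,p-\theta\rangle/w_V(s)$ over mature $s\in\mathcal S_t$, or zero if there are none. At a checkpoint with $v_t>\beta$, the expert $\sigma^*$ repairs along a maximizer. It makes no other repairs.

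Put $\Phi=(\theta-p)^\top V(\theta-p)$, which is nonnegative and starts at zero. Expanding the square shows that a feed changes $\Phi$ by
$$\omega\big[(y-\langle s,p\rangle)^2-(1-h)(y-\langle s,\theta\rangle)^2\big],\qquad h=\omega s^\top(V+\omega ss^\top)^+s,$$
where $V$ and $\theta$ are the values before the feed. By (1), $h\le\min\{1,\omega w_V(s)^2\}$.

For mature $s$, Lemma A.2 gives
$$|\langle s,\hat p_t-p\rangle|\le\min\{2,\ 24D^9/\sqrt T+2\sqrt D\xi\}.$$
So a synthetic feed adds at most $(24+2\sqrt T\xi)^2$ to $\Phi$. All synthetic feeds together add $O(D)$ in expectation.

In a real feed, $y_t$ has conditional mean $\langle s_t,p\rangle$ and conditional variance at most $1$. The conditional expectation of $(y_t-\langle s_t,\theta\rangle)^2$ is at least this variance. The expected increase of $\Phi$ is therefore at most $h\le w_V(s_t)^2$. By (3), the expected total change from all feeds is at most some $\Phi_0=O(K\log K)$.

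A repair reduces $\Phi$ by $2\beta v_t-\beta^2\ge\beta v_t$. Write $\bar v_t=v_t\mathbf 1\{v_t>\beta\}$. The checkpoint coin is tossed after $v_t$ is determined, so
$$\mathbb EJ\le\Phi_0/\beta^2,\qquad\mathbb E\sum_t\bar v_t\le\Phi_0/(\rho\beta).$$

**Step 3: the regret.** The mature vectors are closed under negation. Hence each mature $s\in\mathcal S_t$ satisfies
$$|\langle s,\theta-p\rangle|\le v_tw_V(s)\le\beta w_V(s)+\bar v_t/\sqrt\lambda .$$
Lemma A.2 covers the other vectors, and no forecast errs by more than $2$. Thus $\Delta_t\le2\sqrt D\xi+\bar v_t/\sqrt\lambda$, and
$$\mathbb E\sum_t\Delta_t\le2\sqrt{DT}+\sqrt\lambda\,\Phi_0=O(\sqrt{KT\log K}).$$
Here we used $\sqrt\lambda\le1+\sqrt T/D^9$ and $T>K^2\log K$.

Since $\rho T\le D^{18}$, we have $\log(1+\rho T)=O(H)$. Lemma A.1 applies with $\Gamma=O(HK\log K/\beta^2)$ and gives
$$\mathbb E[R(T)]=O\Big(\big(\sqrt{KH}/\beta+\beta\big)\sqrt{KT\log K}\Big)=O\big(K^{3/4}H^{1/4}\sqrt{T\log K}\big).\qquad∎$$

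### A.5 Proof of Theorem 3.5

We may assume $T>KH\log K$, so that $\epsilon_\Lambda=\Theta(\sqrt{KH\log K/T})$.

Draw independent types $f_{t,\ell}\sim p$ for all $t$ and $\ell$, and use $f_{t,\ell}$ if round $t$ ends at level $\ell$. This does not change the law of the process. Fix $\ell$ and condition on the types of all lower levels. By induction on $t$, this determines which rounds reach level $\ell$, their sets $X_\ell$, and the vectors stored at level $\ell$. The noise terms at level $\ell$ remain independent and $1$-subgaussian.

Suppose round $t$ passes level $\ell$. Let $e_{t,\ell}$ be the largest value of $|\langle s,\hat p_\ell-p\rangle|$ over sign vectors of strategies in $X_\ell$. Each such error is a fixed linear combination of the noise terms, with squared coefficients summing to $w_{V_\ell}(s)^2\le1/n_\ell$. Lemma 3.2 gives
$$\Pr(e_{t,\ell}>\epsilon_\ell+v)\le\exp\big(4H-n_\ell\epsilon_\ell^2/2-n_\ell\epsilon_\ell v\big).$$
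Integrating over $v\ge0$, we get
$$\mathbb E(e_{t,\ell}-\epsilon_\ell)_+\le e^{-2(\Lambda-\ell)}\epsilon_\ell\le2^{\ell-\Lambda}\epsilon_\Lambda .$$
Let $\zeta_t$ be the sum of $(e_{t,\ell}-\epsilon_\ell)_+$ over the levels passed in round $t$. Then $\mathbb E\zeta_t\le2\epsilon_\Lambda$.

Utility vectors are averages of sign vectors, so the estimated values on $X_\ell$ err by at most $e_{t,\ell}$. The best true value therefore drops by at most $2(e_{t,\ell}-\epsilon_\ell)_+$ from $X_\ell$ to $X_{\ell+1}$. Also, every member of $X_{\ell+1}$ is within $2\epsilon_\ell+2e_{t,\ell}$ of the best member of $X_\ell$. It follows that each strategy in $X_\ell$ has regret at most $4\epsilon_{\ell-1}+2\zeta_t+1/T$, where $\epsilon_0=1$.

By Lemma 3.3(b), at most $n_\ell D$ rounds end at level $\ell$. Hence
$$\mathbb E[R(T)]\le1+8\epsilon_\Lambda T+8D\sum_{\ell\le\Lambda}n_\ell\epsilon_\ell=O(\epsilon_\Lambda T+DH/\epsilon_\Lambda)=O(\sqrt{KHT\log K}).\qquad∎$$

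### A.6 Proof of Corollary 3.6

For each pair $(a_l,a_f)$, keep the span of the contexts in which that pair has been played. If $z_t$ lies in the span, then $u(z_t,a_l,a_f)$ is known by linearity, and we let $\bar u_t(a_l,a_f)$ equal it. Otherwise we set $\bar u_t(a_l,a_f)=1$.

Run Algorithm 1 with leader utility $\bar u_t$, regarding $(z_t,\bar u_t)$ as an adaptive context. Since $\bar u_t$ dominates the true utility, the true expected regret exceeds that of this game by at most
$$\mathbb E\sum_t\big(\bar u_t(a_{l,t},a_{f,t})-u(z_t,a_{l,t},a_{f,t})\big).$$
Each term is at most $2$ and vanishes unless a span grows. Spans grow at most $dA_lA_f$ times. ∎

## B Appendix for Section 4: Lower bounds

Our constructions may use fewer types or actions than allowed. Spare types get probability zero, spare leader actions duplicate an existing one, and spare follower actions are never best responses. Two $\pm1$-valued variables with means $\mu,\mu'\in[-\frac12,\frac12]$ satisfy
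$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.\tag{4}$$

### B.1 Proof of Theorem 4.1

Let $m=\min\{A_l-1,\lfloor(K-2)/4\rfloor\}$ and $n=\lfloor(K-2)/(2m)\rfloor\ge2$. Then $m=\Theta(L)$ and $mn=\Theta(K)$. We embed $m$ simultaneous $n$-armed bandits.

The leader has actions $0,\dots,m$ and earns the follower's action $a_f\in\{\pm1\}$. Two constant types always play $+1$ and $-1$, respectively. For each $(\ell,j)\in[m]\times[n]$ there are two further types. One plays $+1$ exactly when $x[\ell]\ge(j-1)/(mn)$, and the other exactly when $x[\ell]<j/(mn)$. Utilities of the form $\pm a_f(x[\ell]-\text{threshold})$ produce these responses. Say that $x$ *selects* $(\ell,j)$ if both types play $+1$. Otherwise their actions cancel.

Set $\epsilon=\min\{\frac12,\frac m4\sqrt{n/T}\}$ and draw $J\in[n]^m$ uniformly. Give mass $\epsilon/(2m)$ to both types of each pair $(\ell,J_\ell)$, and split the rest equally between the constant types. The expected utility is $\epsilon/m$ times the number of selected pairs $(\ell,J_\ell)$. The choice $x[\ell]=(J_\ell-1)/(mn)$ for all $\ell\in[m]$ earns $\epsilon$.

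Fix $\ell$ and the other coordinates of $J$. Let $\mathbb E_j$ refer to $J_\ell=j$. Let $\mathbb E_0$ refer to the instance in which the mass of block $\ell$ is moved equally to the constant types. Let $N_j$ count the rounds that select $(\ell,j)$, so that $\sum_jN_j\le T$. By (4), the chain rule and Pinsker's inequality,
$$\frac1n\sum_j\mathbb E_jN_j\le\frac1n\sum_j\Big(\mathbb E_0N_j+\frac{T\epsilon}m\sqrt{\mathbb E_0N_j}\Big)\le\frac Tn+\frac{T\epsilon}m\sqrt{\frac Tn}\le\frac{3T}4 .$$
Summing over $\ell$ gives average regret at least $\epsilon T/4=\Omega(\min\{T,\sqrt{KLT}\})$. ∎

### B.2 A Gaussian problem

We first analyze an auxiliary problem. Its planting step and precision budget follow Jin (2026), with Hadamard rows in place of independent random actions.

Let $n=2^r$ and $N=mn$. Vectors in $\mathbb R^N$ have $m$ blocks, each indexed by $i\in\{0,1\}^r$, and $\odot$ denotes the entrywise product. For $j\in\{0,1\}^r$, let $h_j[i]=(-1)^{\langle i,j\rangle}$. For $J=(J_1,\dots,J_m)$, let $h_J$ be the concatenation of the rows $h_{J_\ell}$. Let $\Psi\subseteq\{\pm1\}^N$ contain every $h_J$.

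Draw $\theta\sim\mathcal N(0,I_N)$. Split the horizon into $M\le T$ phases of length at most $2T/M$. In each phase the learner is shown a vector $g$. In each round of the phase it picks $\psi_t\in\Psi$ and observes
$$y_t\sim\mathcal N(\mu_t,1),\qquad\mu_t=\delta\langle\psi_t\odot g,\theta\rangle .$$

The vector $g$ is generated as follows. Let $\mathcal F$ record all earlier values of $g,J,\psi,y$, and suppose that $\theta\mid\mathcal F\sim\mathcal N(\bar\theta,\Sigma)$. Put $\rho^2=1/(2M)$. Draw a fresh uniform $J$ and a fresh $\chi\sim\mathcal N(0,I_N)$, and set
$$v=\rho\,\Sigma^{-1/2}(\theta-\bar\theta)+\sqrt{1-\rho^2}\,\chi,\qquad g=v\odot h_J .$$
Both $v$ and the $y_t$ are linear Gaussian observations of $\theta$. So the next posterior is again Gaussian, with precision
$$\frac{\Sigma^{-1}}{1-\rho^2}+\delta^2\sum_{t\text{ in the phase}}(\psi_t\odot g)(\psi_t\odot g)^\top.\tag{5}$$
Define $X=\delta\sum_t\langle(h_J-\psi_t)\odot g,\theta\rangle$, where $g$ and $J$ belong to the phase containing $t$.

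**Lemma B.1.** There is an absolute constant $C_0$ with the following property. If $\delta^2T\le1$, $n\ge C_0\log N$, and
$$C_0\delta\sqrt{Tn\log N}\le M\le\frac N{256\log|\Psi|},$$
then every learner has $\mathbb EX\ge\delta NT/(12\sqrt M)$.

*Proof.* By conditioning on its random seed, we may take the learner to be deterministic. Fix a phase and put $\zeta=\theta-\rho\Sigma^{1/2}v$.

Given $\mathcal F$, the vector $v$ is standard Gaussian, and it is jointly Gaussian and uncorrelated with $\zeta$. Thus $g$, $J$ and $\zeta$ are conditionally independent, and $g$ is standard Gaussian. Also $\mathbb E\|\zeta\|^2\le\mathbb E\|\theta\|^2=N$. With $w_t=\Sigma^{1/2}(\psi_t\odot g)$,
$$\langle(h_J-\psi_t)\odot g,\theta\rangle=\langle v-\psi_t\odot g,\zeta\rangle+\rho\,v^\top\Sigma^{1/2}v-\rho\langle w_t,v\rangle.\tag{6}$$

*The first term.* We have $\mathbb E\langle v,\zeta\rangle=0$. The Gaussian maximal inequality and the upper bound on $M$ give
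$$\mathbb E\max_{\psi\in\Psi}\langle\psi\odot g,\zeta\rangle\le\sqrt{2N\log|\Psi|}\le\rho N/8 .$$

*The second term.* By (5), $\Sigma\preceq I$ and
$$\mathbb E\operatorname{tr}\Sigma^{-1}\le(1-\rho^2)^{-M}N(1+\delta^2T)\le4N.$$
Jensen's inequality for $y\mapsto y^{-1/2}$ gives $\mathbb E\,v^\top\Sigma^{1/2}v=\mathbb E\operatorname{tr}\Sigma^{1/2}\ge N/2$.

*The third term.* We show that $\mathbb E\langle w_t,v\rangle\le N/4$. Put
$$a_{t,\ell,j}=\langle w_{t,\ell},h_j\odot g_\ell\rangle,\qquad Z_{\ell,j}=a_{t,\ell,j}^2/\|w_{t,\ell}\|^2,$$
with $0/0=0$. By Parseval's identity, $\frac1n\sum_ja_{t,\ell,j}^2=\|w_{t,\ell}\odot g_\ell\|^2$. Hence
$$0\le Z_{\ell,j}\le\|g_\ell\|^2,\qquad\frac1n\sum_jZ_{\ell,j}\le\|g\|_\infty^2.\tag{7}$$
Let $\kappa=1/64$. Call block $\ell$ *quiet at $t$* if
$$\delta^2\rho^2\sum_{t'\le t}\|w_{t',\ell}\odot g_\ell\|^2\le\kappa^2,$$
where the sum runs over the current phase. Otherwise call it *loud*. Its status at $t$ is determined before $y_t$ is seen, and a loud block stays loud.

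Condition on $\mathcal F$, $g$, $\zeta$ and all coordinates of $J$ other than $J_\ell$. The mean of $y_{t'}$ is
$$\delta\langle\psi_{t'}\odot g,\zeta\rangle+\delta\rho\sum_{\ell'}a_{t',\ell',J_{\ell'}} .$$
Record the observations only while $\ell$ is quiet. Let $P_j$ be the law of this record when $J_\ell=j$. Let $P_0$ be its law when the summand $\ell'=\ell$ is deleted from the mean. The chain rule and Parseval's identity give
$$\frac1n\sum_j\mathrm{KL}(P_0\|P_j)\le\kappa^2/2 .$$
So the average total variation distance is at most $\kappa$. The variable $Z_{\ell,j}\mathbf 1\{\ell\text{ quiet at }t\}$ is a function of the record. Changing measure to $P_0$, using (7), and summing over $\ell$, we get
$$\mathbb E\sum_{\ell\text{ quiet}}Z_{\ell,J_\ell}\le m\,\mathbb E\|g\|_\infty^2+\kappa N\le2\kappa N .$$
The last step holds for large $C_0$, since $\mathbb E\|g\|_\infty^2=O(\log N)$.

Next, $\sum_\ell\|w_{t',\ell}\odot g_\ell\|^2\le\|g\|_\infty^2\|g\|^2$, which has expectation $O(N\log N)$. The expected number of loud blocks is therefore $O(\delta^2TN\log N/(\kappa M)^2)$. This is at most $\kappa^2m$ for large $C_0$. By Cauchy–Schwarz,
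$$\mathbb E\sum_{\ell\text{ loud}}Z_{\ell,J_\ell}\le\Big(\kappa^2m\sum_\ell\mathbb E\|g_\ell\|^4\Big)^{1/2}\le2\kappa N .$$
Thus $\mathbb E\sum_\ell Z_{\ell,J_\ell}\le N/16$. Since $\langle w_t,v\rangle\le\|w_t\|(\sum_\ell Z_{\ell,J_\ell})^{1/2}$ and $\mathbb E\|w_t\|^2\le N$, we get $\mathbb E\langle w_t,v\rangle\le N/4$.

The expectation of (6) is therefore at least $\rho N/8$. Summing over rounds proves the lemma. ∎

### B.3 Realizing the action set in a game

Let $r$ be odd. Put $Q=\lceil4\log_2K\rceil+1$ and $\omega_b=2^{-b}/(1-2^{-Q})$ for $b\in[Q]$. A context is a vector $z\in[-1,1]^N$ with entries
$$z[\ell,i]=\sum_b\omega_bz_{\ell,i,b},\qquad z_{\ell,i,b}\in\{\pm1\}.$$
Every point of $[-1,1]$ is within $K^{-4}$ of such a sum.

**Lemma B.2.** Suppose that $2NrQ\le K$, and that either (i) $A_l\ge mr+1$, or (ii) $m=1$ and $A_f\ge2n$. There are a game, distributions $p_\vartheta$ for $\vartheta\in[-1,1]^N$, and a map $x\mapsto\psi(x)\in\{\pm1\}^N$ with the following properties.

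- The image $\Psi$ of the map contains every $h_J$, and $\log|\Psi|=O(mr^2)$.
- Given $x$, the feedback is equivalent to the leader's utility $o\in\{\pm1\}$.
- Under $p_\vartheta$, the mean of $o$ is $\langle\psi(x)\odot z,\vartheta\rangle/(Nr)$.

*Proof.* (i) The leader's actions are $0$ and the pairs $(\ell,k)\in[m]\times[r]$. The leader earns the follower's action $a_f\in\{\pm1\}$. For $q\in[r]$, define the linear form
$$F_{\ell,i,q}(x)=\sum_ki[k]\,x[\ell,k]-(q-\tfrac12)\,x[0].$$
There is a type $(\ell,i,q,b,e)$ for each $e\in\{\pm1\}$. Its probability and utility are
$$\frac{\omega_b(1+e\,\vartheta[\ell,i])}{2Nr}\qquad\text{and}\qquad\frac{a_f\,e\,z_{\ell,i,b}\,(-1)^qF_{\ell,i,q}(x)}r .$$
Ties go to the action that is better against leader action $0$. The response is then $e\,z_{\ell,i,b}(-1)^q\operatorname{sgn}F_{\ell,i,q}(x)$, with $\operatorname{sgn}0=-1$. Summing over types gives the stated mean, with
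$$\psi(x)[\ell,i]=\sum_{q=1}^r(-1)^q\operatorname{sgn}F_{\ell,i,q}(x).$$
The forms are nonincreasing in $q$. If exactly the first $k$ are positive, the sum equals $(-1)^k$, because $r$ is odd. So $\psi(x)\in\{\pm1\}^N$ for every mixed strategy. The strategy proportional to $(1,J_1,\dots,J_m)$ gives $\psi(x)=h_J$. Each block involves $nr$ forms in $r+1$ variables, so (2) gives $\log|\Psi|=O(mr^2)$.

(ii) The leader has actions $0$ and $1$. The follower's actions are pairs $(j,o)\in\{0,1\}^r\times\{\pm1\}$, and the leader earns $o$. Fix distinct points $c_j\in[0,1]$. Type $(i,b,e)$ has probability $\omega_b(1+e\,\vartheta[i]/r)/(2N)$ and utility
$$\tfrac14(2c_jx[1]-c_j^2)-\tfrac12\mathbf 1\{o\ne e\,z_{i,b}\,h_j[i]\}.$$
Every type chooses the index $j$ whose point $c_j$ is nearest to $x[1]$, with ties going to the smaller point. It then plays $o=e\,z_{i,b}h_j[i]$. Take $\psi(x)=h_j$. ∎

### B.4 Proof of Theorem 4.2

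For bounded $K$ the claim follows from Theorem 4.1. We therefore assume that $K$ exceeds a large absolute constant.

**Parameters.** Write $\Lambda=\log_2K$ and $m=\lceil L/\Lambda^9\rceil$. Let $r$ be the largest odd integer with $N=m2^r\le K/\Lambda^3$. Then $N\ge K/(4\Lambda^3)$, $n\ge\Lambda^6/8$, and $2NrQ\le K$. If $A_l\ge\Lambda$, then $mr+1\le m\Lambda\le A_l$. Otherwise $m=1$ and $A_f\ge K\ge2n$. So Lemma B.2 applies. Set
$$\alpha=1+3\sqrt{\log K},\qquad\delta=\min\Big\{\frac1{\sqrt T},\frac1{Nr\alpha^2}\Big\},\qquad M=\big\lceil C_0\delta\sqrt{Tn\log N}\big\rceil .$$
The two bounds on $\delta$ give $M=O(\sqrt{n\Lambda})$ and $M\le\lceil\sqrt T\rceil\le T$. Since $N/\log|\Psi|=\Omega(n/\Lambda^2)$ and $n\ge\Lambda^6/8$, the hypotheses of Lemma B.1 hold.

**Two experiments.** Fix a leader's algorithm. In the *ideal* experiment, a learner in the Gaussian problem simulates this leader. It presents the context $z$ nearest to $g/\alpha$, receives $x_t$, and plays $\psi_t=\psi(x_t)$. After seeing $y_t$, it returns a random $o_t\in\{\pm1\}$ whose mean is $y_t/\alpha$ clipped to $[-1,1]$. Lemma B.1 applies to this learner.

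In the *real* experiment, $\theta$ has the same prior, and $\vartheta$ is $\delta Nr\theta$ clipped to $[-1,1]^N$. The outcome $o_t$ comes from the game under $p_\vartheta$. The adversary knows $\theta$. After seeing $o_t$, it draws $y_t$ from the ideal conditional law given $(\mu_t,o_t)$. It generates $J$, $g$ and $z$ by the same formulas as in the ideal experiment. For each fixed $\theta$, this is a valid adaptive adversary. The two experiments differ only in the conditional law of $o_t$.

**Comparing the experiments.** Let $G$ be the event that all entries of $\theta$ and of every $g$ lie in $[-\alpha,\alpha]$. Stop both experiments as soon as $G$ fails. Until then, $\vartheta$ is not clipped and $|\mu_t|\le\delta N\alpha^2\le1$.

The real mean of $o_t$ is $\delta\langle\psi_t\odot z,\theta\rangle$, which is within $\delta N\alpha K^{-4}$ of $\mu_t/\alpha$. The ideal mean is $F(\mu_t)/\alpha$, where $F(\mu)$ is the mean of an $\mathcal N(\mu,1)$ variable clipped to $[-\alpha,\alpha]$. We have $F(0)=0$, and
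$$1-2K^{-9/2}\le F'(\mu)\le1\qquad\text{for }|\mu|\le1.$$
So both means lie in $[-\frac12,\frac12]$, and they differ by at most $3\delta N\alpha K^{-4}$. By (4) and $\delta^2T\le1$, the stopped experiments have divergence at most $18\alpha^2K^{-6}$. Their total variation distance is at most $3\alpha K^{-3}$.

In the ideal experiment,
$$\Pr(G^c)\le2N(M+1)e^{-\alpha^2/2}\le4K^{-5/2}.$$
Also $|X|\le2\delta\sum_t\|g\|\|\theta\|$, so $\mathbb EX^2=O((\delta NT)^2)$. By Cauchy–Schwarz, $\mathbb E[|X|\mathbf 1_{G^c}]=O(\delta NTK^{-5/4})$.

On $G$ we have $|X|\le2\delta N\alpha^2T$. Comparing with the strategy that realizes $h_J$ gives, on $G$,
$$\alpha R(T)\ge X-2\delta N\alpha^2TK^{-4}.$$
Off $G$, the regret is nonnegative. Since $M\le K$, these estimates and Lemma B.1 give
$$\alpha\,\mathbb E_{\rm real}[R(T)]\ge\mathbb E_{\rm ideal}X-O(\delta NTK^{-5/4})\ge\frac{\delta NT}{24\sqrt M}.$$
Some fixed $\theta$, and hence some fixed $p$, attains this average.

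**The rate.** Up to powers of $\log K$, we have $N\approx K$, $n\approx K/L$, $\delta\approx\min\{T^{-1/2},K^{-1}\}$ and $M\approx\max\{1,\delta\sqrt{TK/L}\}$. Up to such powers, the regret is therefore at least
$$\min\big\{\delta KT,\ \delta^{1/2}K^{3/4}L^{1/4}T^{3/4}\big\}\approx\min\big\{T,\ K\sqrt T,\ (KL)^{1/4}T^{3/4},\ K^{3/4}L^{1/4}\sqrt T\big\}.$$
The term $K\sqrt T$ can be dropped because $L\le K$. ∎
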